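# Nonparametric Sequential Prediction with Kernels That Forget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel strategies attain the optimal loss on stationary ergodic processes when the kernel separates all windows of past observations. A kernel computed by a ReLU network, a singular Mahalanobis matrix or a correlation coefficient need not separate them. We ask when the lost information matters. For Gaussian ReLU networks of any fixed depth, and for all weights near them, we find a sharp threshold at twice the dimension of the window. Above this width, almost every network is universal: one draw of the weights serves all stationary ergodic processes, including those chosen after the draw. This holds at widths where the network is not injective. Below the threshold, every expert is suboptimal on a moving average of order one. The main tool is a Dvoretzky-type theorem, according to which a single random rotation puts the windows of all stationary processes in typical position. We also characterize the singular Mahalanobis kernels that are universal under summable mixing, and prove that the Pearson correlation kernel is universal.

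## 1 Introduction

A standard way to predict a stationary ergodic process is to find past windows that resemble the current one and to act on what followed them. Aggregating such experts over all window lengths and bandwidths attains the optimal loss $\mathcal V^*$ of Algoet (1994); see Györfi *et al.* (2006). Since the Euclidean notion of resemblance can perform poorly on finite samples, Li *et al.* (2011) replaced it with Pearson correlation. The ONLK algorithm of Uziel (2020) learns it, using a ReLU network with a positive semidefinite matrix at each layer.

The analysis of ONLK takes every kernel expert to converge to the conditional law given its window. However, an expert sees only the features that the network outputs, and a ReLU erases about half of its input. Reducing the bandwidth cannot restore what was erased. This raises a question: *how much may a kernel forget and still reach $\mathcal V^*$ on every process?*

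The available sufficient condition is injectivity, which is expensive for random weights. A Gaussian ReLU layer from $\mathbb R^n$ to $\mathbb R^{\gamma n}$ is, with high probability, not injective when $\gamma<3.3$ (Puthawala *et al.*, 2022). Maillard *et al.* (2023) prove injectivity for $\gamma$ above about $7.65$ and predict a threshold near $6.7$.

Less width suffices for an input that is independent of the weights. Counting active neurons then suggests the factor two. Recovery in that setting is studied by Barbier *et al.* (2019), Lei *et al.* (2019) and Aubin *et al.* (2020), and Cocola (2022) shows that successive layers need not expand. Universality needs the opposite order of quantifiers, because the strategy is fixed first and must then succeed on every process.

We prove that the threshold for universality is nevertheless $\gamma=2$, at every depth. Windows on which the network loses information may exist. But a stationary process that produces a window also produces its shifts, and we show that no sequence has many bad shifts.

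Section 2 reduces the performance of an expert to the information in its features. Section 3 proves the threshold. Section 4 treats singular Mahalanobis matrices and the correlation kernel used in portfolio selection.

## 2 Problem formulation

Let $(X_t)_{t\in\mathbb Z}$ be stationary and ergodic, with values in $\mathcal X=[-D,D]^d$. Predictions lie in a compact convex set $\mathcal Y$. The loss $l(y,x)$ is continuous and convex in $y$. We assume that, for every law $Q$, all minimizers of $\int l(y,x)\,Q(dx)$ have the same loss at each point of the support of $Q$. Strongly convex losses satisfy this, and so does the logarithmic loss of portfolio selection.

For a memory length $k$, put $n=kd$ and define the window
$$w_t=(X_{t-1},\dots,X_{t-k})\in\mathbb R^n,\qquad w=w_0 .$$
For a feature map $\Phi$ on $\mathbb R^n$, let
$$\mathcal V(\Phi)=\mathbb E\min_y\mathbb E[l(y,X_0)\mid\Phi(w)],\qquad 
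\mathcal V^*=\mathbb E\min_y\mathbb E[l(y,X_0)\mid X_{-\infty}^{-1}].$$
Write $\mathcal V_k$ for the value of the identity map. Then $\mathcal V(\Phi)\ge\mathcal V_k$ and $\mathcal V_k\downarrow\mathcal V^*$. The lower limit of the average loss of any strategy is at least $\mathcal V^*$ a.s. (Algoet, 1994).

### 2.1 Experts with learned features

An expert with bandwidth $\theta$ holds a continuous map $\Phi^{(t)}$ at round $t$, which may depend on the data. It predicts a minimizer of
$$\sum_{s<t}\big(\theta-\|\Phi^{(t)}(w_s)-\Phi^{(t)}(w_t)\|\big)_+\,l(y,X_s).$$
We use a tapered kernel where ONLK has a hard cutoff. The following lemma adapts the argument of Györfi *et al.* (2006).

**Lemma 1.** *Almost surely, whenever $\Phi^{(t)}\to\Phi$ uniformly on $\mathcal X^k$, the expert's average loss converges to a number $\mathcal V(\Phi,\theta)\ge\mathcal V(\Phi)$. Moreover, $\mathcal V(\Phi,\theta)\to\mathcal V(\Phi)$ as $\theta\to0$.*

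*Proof.* Let $P$ be the law of $(w,X_0)$. Almost surely, the pairs $(w_t,X_t)$ lie in $\operatorname{supp}P$ and their empirical law converges weakly to $P$. For $(z,x)\in\operatorname{supp}P$, let $Q_z^\theta$ be the law of $X_0$ reweighted by $(\theta-\|\Phi(w)-\Phi(z)\|)_+$. Its support contains $x$, so its minimizers have a common loss $g_\theta(z,x)$ at $x$.

Suppose that $(z_t,x_t)\to(z,x)$ in $\operatorname{supp}P$. The expert's weighted empirical law at $z_t$ converges weakly to $Q_z^\theta$. All limit points of its predictions are therefore minimizers for $Q_z^\theta$, and its loss at $x_t$ tends to $g_\theta(z,x)$. By compactness, the convergence is uniform and $g_\theta$ is continuous. The average loss thus tends to $\mathcal V(\Phi,\theta):=\int g_\theta\,dP$. This is the risk of a function of $\Phi(w)$, so it is at least $\mathcal V(\Phi)$.

The kernel is a mixture of indicators of balls. By the Besicovitch differentiation theorem, $Q_w^\theta$ converges weakly, a.s., to the law of $X_0$ given $\Phi(w)$ as $\theta\to0$. The support of that law contains $X_0$ a.s. The same argument about limit points, followed by bounded convergence, gives the last claim. □

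## 3 The width of a deep kernel

Fix a depth $J\ge1$ and a ratio $\gamma>0$, and let $m=\lceil\gamma n\rceil$. For each $k$, consider the network
$$\Phi_0(x)=x,\qquad \Phi_j(x)=(W_j\Phi_{j-1}(x))_+,\qquad \Phi=\Phi_J .$$
The matrix $W_1$ is $m\times n$ and the others are $m\times m$. Their entries are independent $N(0,1/n)$ variables. An *initialization* is one draw of these matrices for every $k$.

To allow for training, let $\mathcal N_k(\delta)$ be the set of networks $\Phi'$ whose weights satisfy $\max_j\|W_j'-W_j\|\le\delta$ in operator norm. Placing a positive definite Mahalanobis matrix on top of $\Phi'$ does not change $\mathcal V(\Phi')$.

### 3.1 Theoretical guarantee

**Theorem 1.** *Let $\gamma\neq2$. There is $\delta>0$, independent of $k$, for which the following holds.*

*(a) If $\gamma>2$, then for almost every initialization, simultaneously for all stationary ergodic processes and all losses,*
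$$\lim_{k\to\infty}\ \sup_{\Phi'\in\mathcal N_k(\delta)}\mathcal V(\Phi')=\mathcal V^* .$$

*(b) If $\gamma<2$, there is a 1-dependent process with bounded finite-dimensional densities such that, under square loss and for almost every initialization,*
$$\inf_k\ \inf_{\Phi'\in\mathcal N_k(\delta)}\mathcal V(\Phi')>\mathcal V^* .$$

To turn (a) into a strategy, train each network by any rule whose weights converge inside $\mathcal N_k(\delta)$. Combine the experts over all $k$ and all $\theta\in\{1,1/2,1/3,\dots\}$ with the Weak Aggregating Algorithm. For bounded convex losses, it has regret $O(\sqrt T)$ to each of countably many experts (Kalnishkan and Vyugin, 2005). By Lemma 1, its average loss tends to $\mathcal V^*$ a.s.

The process in (b) satisfies the mixing and density assumptions of Uziel (2020), whose hidden layers are as wide as the input. With weights near a Gaussian initialization, experts that sit behind such a layer miss $\mathcal V^*$ at every memory length and every fixed bandwidth. This does not affect ONLK's first expert, which has no ReLU and is covered in Section 4.1.

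Below, $c$ and $C$ denote positive constants that depend only on $d,\gamma,J$. We take $n$ large and choose $\delta$ last.

### 3.2 Random rotations of stationary windows

We use two standard concentration inequalities (Milman and Schechtman, 1986; Meckes, 2019). Let $F$ be $L$-Lipschitz, either on $S^{n-1}$ or on $SO(n)$ with the Hilbert–Schmidt metric. Under the invariant probability measure,
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-cnt^2/L^2}.\tag{1}$$

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and positively homogeneous, with mean $\mu$ on $S^{n-1}$. Let $O$ be uniform on $SO(n)$. With probability at least $1-e^{-\sqrt n}$, every square-integrable stationary $\mathbb R^d$-valued process satisfies*
$$\mathbb E_w\big|f(Ow)-\mu\|w\|\big|\le Cn^{-1/4}\sqrt{\log n}\,\big(\mathbb E\|w\|^2\big)^{1/2}.$$

Milman's proof of Dvoretzky's theorem controls $f$ on a subspace of small dimension, whereas stationary windows can fill $\mathbb R^n$. We combine his net argument with the splitting into large and small Fourier coefficients that is familiar from additive combinatorics (Tao and Vu, 2006).

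*Proof.* Put $g(z)=|f(z)-\mu\|z\||$. This function is homogeneous and 2-Lipschitz. For a deterministic $x\in(\mathbb R^d)^{2k}$, let $w_s(x)=(x_{s-1},\dots,x_{s-k})$, with indices modulo $2k$, and set
$$F(x,O)=\frac1k\sum_{s=k+1}^{2k}g(Ow_s(x)).$$
The windows in this sum do not wrap around. Stationarity therefore gives
$$\mathbb E\,g(Ow)=\mathbb E\,F(X_1^{2k},O)\le\big(2\mathbb E\|w\|^2\big)^{1/2}\sup_{\|x\|=1}F(x,O).$$
Let $r=\sqrt n$ and $t=C_0n^{-1/4}\sqrt{\log n}$. We show that the supremum is at most $6t$.

**First step.** Take the unitary Fourier transform of a unit vector $x$ on $\mathbb Z_{2k}$, and let
$$\Omega=\{\omega:\|\hat x(\omega)\|^2>1/r\}.$$
This set is symmetric and has at most $r$ elements. Write $x=a+b$, where $\hat a=\hat x1_\Omega$. The windows of real sequences with spectrum in $\Omega$ form a subspace $E_\Omega\subset\mathbb R^n$ of dimension at most $dr$. It contains every $w_s(a)$.

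For $v\in\mathbb R^n$, the sequence $s\mapsto\langle v,w_s(b)\rangle$ is a convolution of $b$ with $v$ padded by zeros. Parseval's identity gives
$$\sum_{s\in\mathbb Z_{2k}}\langle v,w_s(b)\rangle^2\le 2k\sum_\omega\|\hat v(\omega)\|^2\|\hat b(\omega)\|^2\le\frac{2k}r\|v\|^2.\tag{2}$$

**Second step.** Let $R$ be uniform among the rotations that fix $E_\Omega$ pointwise. They form a copy of $SO(n')$ with $n'\ge n/2$. For two such rotations, $R-R'$ annihilates every $w_s(a)$. By Cauchy–Schwarz and (2),
$$|F(x,OR)-F(x,OR')|\le\frac2k\sum_{s=k+1}^{2k}\|(R-R')w_s(b)\|\le\sqrt{8/r}\,\|R-R'\|_{HS}.$$
Since $OR$ has the same law as $O$, inequality (1) yields
$$F(x,O)\le\mathbb E_RF(x,OR)+t\tag{3}$$
except with probability $2e^{-cnrt^2}$. We impose (3) on a $t$-net of the unit sphere of $\mathbb R^{2n}$, using for each point its own $\Omega$. The total failure probability is at most $2(3/t)^{2n}e^{-cnrt^2}$.

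**Third step.** Let $g_\Omega(z,O)=\mathbb E_R\,g(ORz)$. For fixed $z$ with $\|z\|\le1$, inequality (1) gives $\mathbb E\,e^{cng(Oz)^2}\le2$. By Jensen's inequality the same bound holds for $g_\Omega$. Hence
$$\mathbb P(g_\Omega(z,O)>t)\le2e^{-cnt^2}.$$

The function $g_\Omega(\cdot,O)$ is 2-Lipschitz. It depends only on the projection of $z$ onto $E_\Omega$ and on the length of the remainder. A $t$-net in dimension at most $dr+1$ therefore controls it on the whole unit ball. There are at most $(2k+1)^r$ sets $\Omega$. Consequently, $g_\Omega\le3t$ on the unit ball for all $\Omega$, except with probability
$$2(2k+1)^r(3/t)^{dr+1}e^{-cnt^2}.$$

For large $C_0$, the two failure probabilities sum to less than $e^{-\sqrt n}$. Outside these events, (3) gives $F\le4t$ on the net. As $F$ is 2-Lipschitz in $x$, we obtain $F\le6t$ on the sphere. □

### 3.3 Wide networks

The next estimate is standard. We write $P_U$ for the orthogonal projection onto a subspace $U$, and $P_A$ for the projection onto the coordinate subspace $\mathbb R^A$.

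**Lemma 2.** *Fix $C_1,\varepsilon>0$. Let $W$ have independent $N(0,1/n)$ entries and sides at most $C_1n$. Fix at most $e^{C_1n}$ pairs of subspaces $(U,U')$ with $\dim U'\ge\dim U+\varepsilon n$. With probability at least $1-2e^{-n}$, we have $\|W\|\le C$ and*
$$\|P_{U'}Wz\|\ge c\|z\|\quad\text{for all these pairs and all }z\in U.$$
*Here $c$ and $C$ depend only on $C_1$ and $\varepsilon$.*

*Proof.* The norm bound fails with probability at most $e^{-n}$. Suppose it holds and $\|P_{U'}Wz\|<t$ for some unit $z\in U$. Then $\|P_{U'}Wz'\|\le2t$ for some $z'$ in a fixed net of size $(C/t)^{\dim U}$. For each $z'$, the chi-square lower tail bounds this probability by $(Ct)^{\dim U'}$. The total over all pairs is at most $C^nt^{\varepsilon n}$, which is below $e^{-n}$ for a small constant $t$. □

Call a unit vector $x$ *good* if, for every $\Phi'\in\mathcal N_k(\delta)$,
$$\|x_1-x\|\le\delta,\quad x_2\in\mathbb R^n,\quad\Phi'(x_1)=\Phi'(x_2)\quad\Longrightarrow\quad x_1=x_2 .$$

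**Lemma 3.** *If $\gamma>2$ and $\delta$ is small, each fixed unit vector is good with probability at least $1-e^{-cn}$.*

*Proof.* Let $\varepsilon=(\gamma/2-1)/(4J)$ and $h_j=\Phi_j(x)$. Define families of subspaces by $\mathcal U_0=\{\mathbb R^n\}$ and
$$\mathcal U_j=\{P_AW_jU+\mathbb R^S:\ U\in\mathcal U_{j-1},\ A,S\subset\{1,\dots,m\}\}.$$
The family $\mathcal U_{j-1}$ has at most $4^{Jm}$ members and, like $h_{j-1}$, is independent of $W_j$. With probability at least $1-e^{-cn}$, the following hold for all $j$.

- **(E1)** $\|W_j\|\le C$. Also, $\|P_AW_jz\|\ge c\|z\|$ whenever $U\in\mathcal U_{j-1}$, $z\in U+\mathbb Rh_{j-1}$ and $|A|\ge\dim U+\varepsilon n$.
- **(E2)** For a constant $\tau>0$, at least $(\gamma/2-\varepsilon)n$ entries of $W_jh_{j-1}$ exceed $\tau/\sqrt n$, and at most $\varepsilon n$ have absolute value at most $\tau/\sqrt n$.

Property (E1) is Lemma 2, applied conditionally on the earlier layers. Property (E2) follows from binomial tail bounds by induction on $j$. Indeed, the entries are conditionally independent $N(0,\|h_{j-1}\|^2/n)$ variables, and (E2) at one layer bounds $\|h_j\|$ from below for the next.

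Now suppose $\Phi'(x_1)=\Phi'(x_2)$ with $\|x_1-x\|\le\delta$, and write $h_j'=\Phi_j'(x_2)$.

**First step.** We claim that for each $j$ there is $U\in\mathcal U_j$ with
$$\dim U\le(1+j\varepsilon)n,\qquad\operatorname{dist}(h_j',U)\le C\delta\|h_j'\|.\tag{4}$$
This is trivial for $j=0$. For $j\ge1$, let $A$ be the support of $h_j'$. If $|A|\le(1+j\varepsilon)n$, take $\mathbb R^A$.

Otherwise, let $U$ be the subspace found for $j-1$, and let $z\in U$ be nearest to $h_{j-1}'$. Since $h_j'=P_AW_j'h_{j-1}'$,
$$\|h_j'-P_AW_jz\|\le C\delta\|h_{j-1}'\|.$$
Together with (E1), this gives $\|h_j'\|\ge c\|h_{j-1}'\|$. Hence $P_AW_jU$ satisfies (4).

**Second step.** We show by downward induction that $\|h_j'-h_j\|\le C\delta$. For $j=J$ this holds because $h_J'=\Phi'(x_1)$.

Assume it for $j$, and let $A$ be the set on which both $h_j$ and $h_j'$ are positive. By (E2),
$$|A|\ge(\gamma/2-\varepsilon)n-C\delta^2n\ge(1+J\varepsilon)n .$$
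On $A$ both ReLUs act as the identity, so $\|P_A(W_j'h_{j-1}'-W_jh_{j-1})\|\le C\delta$. Approximate $h_{j-1}'$ by a vector $z$ as in (4), and apply (E1) to $z-h_{j-1}$. This gives
$$\|h_{j-1}'-h_{j-1}\|\le C\delta(1+\|h_{j-1}'\|).$$
Since $\|h_{j-1}\|\le C$, the claim follows for small $\delta$. In particular, $\|x_2-x\|\le C\delta$.

**Third step.** At layer $j$ of $\Phi'$, let $A_j$ be the set of neurons active for both $x_1$ and $x_2$. Let $S_j$ be the set active for exactly one of them. Both preactivation vectors are within $C\delta$ of $W_jh_{j-1}$, so (E2) gives
$$|A_j|\ge(\gamma/2-3\varepsilon)n,\qquad|S_j|\le3\varepsilon n .$$
We can write
$$\Phi'(x_1)-\Phi'(x_2)=\Lambda_JW_J'\cdots\Lambda_1W_1'(x_1-x_2),$$
where $\Lambda_j$ is diagonal with entries in $[0,1]$, equal to $1$ on $A_j$ and to $0$ outside $A_j\cup S_j$.

Put $z_0=x_1-x_2$ and $z_j=\Lambda_jW_jz_{j-1}$. Then $z_j$ lies in $U_j=P_{A_j}W_jU_{j-1}+\mathbb R^{S_j}$, where $U_0=\mathbb R^n$, and $\dim U_j\le(1+3j\varepsilon)n$. Our choice of $\varepsilon$ ensures $|A_j|\ge\dim U_{j-1}+\varepsilon n$. By (E1), $\|z_j\|\ge c\|z_{j-1}\|$. Therefore
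$$0=\|\Phi'(x_1)-\Phi'(x_2)\|\ge(c^J-C\delta)\|x_1-x_2\|,$$
and $x_1=x_2$. □

*Proof of Theorem 1(a).* Let $\mathcal G$ be the set of good vectors. By Lemma 3 and Markov's inequality, it covers at least half of the sphere, except with probability $2e^{-cn}$. In that case let $f(z)$ be the distance from $z$ to the cone $\mathbb R_+\mathcal G$. By (1), its mean on the sphere is at most $C/\sqrt n$.

Replacing $W_1$ by $W_1O$, with $O$ an independent uniform rotation, preserves the law of the weights and replaces $\mathcal G$ by $O^{-1}\mathcal G$. Apply Theorem 2 conditionally on the original weights, and then the Borel–Cantelli lemma. For almost every initialization, all large $k$ and all stationary processes, we obtain
$$\mathbb E\operatorname{dist}(w,\mathbb R_+\mathcal G)\le Cn^{-1/4}\sqrt{\log n}\,\big(\mathbb E\|w\|^2\big)^{1/2}.\tag{5}$$

Fix such an initialization and any ergodic process. The zero process is trivial. For any other, $\|w\|^2/\mathbb E\|w\|^2\to1$ a.s. Let $\mathcal R_k$ be the set of nonzero vectors whose direction is at distance less than $\delta$ from $\mathcal G$. Then (5) gives $\mathbb P(w\in\mathcal R_k)\to1$.

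Every $\Phi'\in\mathcal N_k(\delta)$ is positively homogeneous, so each point of $\mathcal R_k$ is the only preimage of its features. Decoding $w$ on that set gives
$$\mathcal V^*\le\mathcal V(\Phi')\le\mathcal V_k+2\|l\|_\infty\,\mathbb P(w\notin\mathcal R_k).$$
The right side does not depend on $\Phi'$ and tends to $\mathcal V^*$. □

### 3.4 Narrow networks

Counting dimensions shows that a narrow layer loses something. We must show that it loses the particular coordinate needed for prediction, although the inactive neurons still reveal linearly many inequalities. We use a vector-field form of the van Trees inequality (cf. Gill and Levit, 1995).

**Lemma 4.** *Let $\xi$ have independent coordinates with density $p(u)\propto(1-u^2)^4$ on $[-1,1]$. Let $F$ be a Lipschitz map and $v$ a nonzero Lipschitz vector field on the cube, with $(\nabla F)v=0$ a.e. Then*
$$\mathbb E\operatorname{Var}(\xi_1\mid F(\xi))\ge\frac{(\mathbb Ev_1)^2}{40\,\mathbb E(\|v\|^2+\|\nabla v\|_{HS}^2)}.$$

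*Proof.* Put $\varphi=-\log p$ and $Tv=\sum_i(\varphi'(\xi_i)v_i-\partial_iv_i)$. For smooth $\psi$, integration by parts gives
$$\mathbb Ev_1=\mathbb E\langle v,\nabla(\xi_1-\psi(F))\rangle=\mathbb E[(\xi_1-\psi(F))\,Tv].$$
Smooth functions are dense in $L^2$ of the law of $F$. By Cauchy–Schwarz, it remains to bound $\mathbb E(Tv)^2$. Two further integrations by parts give
$$\mathbb E(Tv)^2=\sum_i\mathbb E[\varphi''(\xi_i)v_i^2]+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).\tag{6}$$
The boundary terms vanish because $p$ and $p'$ vanish at $\pm1$. The identity extends from smooth to Lipschitz fields by mollification.

We have $\varphi''=8+u\varphi'+\varphi'^2/4\le10+\frac38\varphi'^2$. For a Lipschitz function $g$ of one variable,
$$\mathbb E\,g^2\varphi'^2=\mathbb E\,g^2\varphi''+2\,\mathbb E\,gg'\varphi',$$
which implies $\mathbb E\,g^2\varphi'^2\le2\,\mathbb E\,g^2\varphi''+4\,\mathbb E\,g'^2$. Combining the two inequalities gives $\mathbb E\,g^2\varphi''\le40\,\mathbb E\,g^2+6\,\mathbb E\,g'^2$. Apply this to each $v_i$ in (6), and bound the trace by $\|\nabla v\|_{HS}^2$. □

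*Proof of Theorem 1(b).* By homogeneity we may take $D=3/2$. Let $\mathcal Y=\mathcal X$ and
$$X_t=Z_t+\tfrac12Z_{t-1},$$
where all coordinates of all $Z_t$ are independent with density $p$. The infinite past determines $Z_{-1}$.

Put $\xi=(Z_{-1},\dots,Z_{-k-1})$. Then $w=B\xi$, where the $n$ singular values of $B$ lie in $[1/2,3/2]$. Let $G=W_1'B$ and $u=G\xi$. All features are functions of $u_+$, so
$$\mathcal V(\Phi')-\mathcal V^*\ge\tfrac14\,\mathbb E\operatorname{Var}(\xi_1\mid u_+).\tag{7}$$

**First step.** Let $\varepsilon=(2-\gamma)/10$ and $s=m/2+3\varepsilon n$, so that $s+\varepsilon n\le n-1$. Write $G=[g,\ G_\circ]$, separating the first column.

Deleting the first column of $B$ leaves at least $n-1$ singular values that are at least $1/2$. Let $U'$ be spanned by the corresponding left singular vectors. Apply Lemma 2 to $W_1^\top$ and the pairs $(\mathbb R^S,U')$ with $|S|\le s$. For small $\delta$, it gives
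$$\|G\|\le C,\qquad\|G_\circ^\top y\|\ge c\|y\|\quad\text{whenever }|\operatorname{supp}y|\le s.\tag{8}$$

Next, $cn\le\|w\|^2\le Cn$ except with exponentially small probability. Given $w$, the entries of $W_1w$ are independent $N(0,\|w\|^2/n)$ variables. Choose a small constant $\tau>0$. Binomial tail bounds and Markov's inequality show that, outside a set of weights of probability $e^{-cn}$,
$$\mathbb P_\xi\big(\#\{i:|(W_1w)_i|\le4\tau\}\le\varepsilon n\big)\ge3/4 .$$
Passing from $W_1$ to $W_1'$ moves at most $C\delta^2n\le\varepsilon n$ entries by more than $\tau$. Also, by the symmetry of $\xi$, at most $m/2$ entries of $u$ are positive with probability at least $1/2$. Hence
$$\mathbb P_\xi\big(\#\{i:u_i>-3\tau\}\le s-\varepsilon n\big)\ge1/4.\tag{9}$$
By Borel–Cantelli, (8) and (9) hold a.s. for all large $k$ and all admissible $W_1'$.

**Second step.** We construct a field that moves $\xi_1$ while fixing every active or nearly active neuron. Let $\chi$ equal $0$ on $[-\tau,\infty)$, equal $1$ on $(-\infty,-2\tau]$, and be linear in between. Define
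$$\Lambda=\operatorname{diag}\chi(u_i),\qquad H=G_\circ G_\circ^\top+\Lambda^2,\qquad N=\sum_i\big(1-\chi(u_i+\tau)\big).$$
Suppose $N\le s$. Then $S=\{i:u_i>-2\tau\}$ has at most $s$ elements. For every $y$, the definition of $\Lambda$ and (8) give
$$\|\Lambda y\|\ge\|y_{S^c}\|,\qquad\|G_\circ^\top y\|\ge c\|y_S\|-C\|y_{S^c}\|.$$
Thus $H\succeq cI$. Put
$$q=H^{-1}g,\qquad v=(1,\,-G_\circ^\top q).$$
Then $Gv=\Lambda^2q$, whose $i$th entry vanishes whenever $u_i\ge-\tau$. The derivative of $u_+$ along $v$ is therefore zero. Moreover $\|q\|\le C$, and
$$\nabla q=-H^{-1}\operatorname{diag}\big(2\chi(u_i)\chi'(u_i)q_i\big)\,G$$
has Hilbert–Schmidt norm at most $C\|q\|$. So $\|v\|+\|\nabla v\|_{HS}\le C$ on $\{N\le s\}$.

**Third step.** Let $\kappa=\min\{1,(s-N)_+/(\varepsilon n)\}$, which satisfies $\|\nabla\kappa\|\le C/\sqrt n$. The field $\kappa v$, extended by zero, is Lipschitz and obeys the same bounds as $v$. Its first coordinate has mean at least $1/4$, by (9). Lemma 4 and (7) now give $\mathcal V(\Phi')\ge\mathcal V^*+c$ for all large $k$.

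Finally, the null space of $B$ contains a vector with nonzero first coordinate. Lemma 4, applied to this constant field and $F(\xi)=B\xi$, gives $\mathcal V_k>\mathcal V^*$ for each $k$. This handles the finitely many remaining lengths. □

## 4 Linear and correlation kernels

A kernel may also lose information about every window and still be universal. We use the following observation.

**Lemma 5.** *Let $\Psi_k$ be feature maps on windows of length $k$. Suppose that, for each fixed $i$, some function of $\Psi_k(w)$ converges in probability to $\langle e_i,w\rangle$. Then $\mathcal V(\Psi_k)\to\mathcal V^*$.*

*Proof.* Given $\eta>0$, choose a predictor that depends on finitely many coordinates and has risk below $\mathcal V^*+\eta$. By Lusin's theorem and the convexity of $\mathcal Y$, it may be taken continuous. Substitute the estimates for its arguments and use bounded convergence. □

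### 4.1 Singular Mahalanobis matrices

Let $M_k$ be arbitrary positive semidefinite $n\times n$ matrices, and let $Q_k$ project onto the null space of $M_k$. Let $\alpha_t$ denote the strong mixing coefficients of the process.

**Proposition 1.** *We have $\mathcal V(M_k^{1/2})\to\mathcal V^*$ for all losses and all processes with $\sum_t\alpha_t<\infty$ if and only if $\|Q_ke_i\|\to0$ for every fixed $i$.*

*Proof.* Coordinates at time distance $t$ have covariance at most $4D^2\alpha_t$ in absolute value (Ibragimov, 1962). The covariance matrices of $w$ are therefore bounded in operator norm. Write
$$\langle e_i,w\rangle=\langle(I-Q_k)e_i,w\rangle+\langle Q_ke_i,w\rangle .$$
The first term is a function of the features. The second has variance $O(\|Q_ke_i\|^2)$. Replacing it by its mean and applying Lemma 5 proves sufficiency.

Conversely, suppose $\|Q_ke_i\|\ge a>0$ along a subsequence, and let coordinate $i$ belong to lag $q$. The unit null vector $v=Q_ke_i/\|Q_ke_i\|$ has $v_i\ge a$. Take the $q$-dependent process $X_t=Z_t+\frac a8Z_{t-q}$, with $Z_t$ as before.

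The window is $B\xi$ plus a function of older innovations, where now $\xi=(Z_{-1},\dots,Z_{-k})$ and $\|B-I\|\le a/8$. The constant field $B^{-1}v$, padded with zeros on the older innovations, preserves the features. Its norm is at most $2$ and its $i$th coordinate is at least $a/2$. Lemma 4, applied to coordinate $i$, bounds the excess square loss away from zero along the subsequence. □

Rank alone thus does not decide the question. Losing one direction can be fatal, while losing $n-o(n)$ directions can be harmless.

### 4.2 Online portfolio selection

Let the observations be price relatives in $[c_1,c_2]^d$ with $c_1>0$. Let $\mathcal Y$ be the simplex and $l(y,x)=-\log\langle y,x\rangle$. The CORN strategy of Li *et al.* (2011) compares windows by their Pearson correlation. This equals $1-\frac12\|\Psi_k(w)-\Psi_k(w')\|^2$, where
$$\Psi_k(w)=\frac{w-\bar w\mathbf 1}{\|w-\bar w\mathbf 1\|}$$
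and $\bar w$ is the mean of the entries. We set $\Psi_k=0$ on constant windows. These features discard both level and scale.

**Proposition 2.** *For every stationary ergodic market, $\mathcal V(\Psi_k)\to\mathcal V^*$. Aggregating the tapered correlation experts over memory lengths and bandwidths therefore attains the optimal growth rate a.s.*

*Proof.* By the ergodic theorem, $\bar w\to\mu$ and $\|w-\bar w\mathbf 1\|/\sqrt n\to\sigma$ a.s., for constants $\mu$ and $\sigma$. If $\sigma=0$, the market is constant. Otherwise,
$$\mu+\sigma\sqrt n\,\langle e_i,\Psi_k(w)\rangle\to\langle e_i,w\rangle\quad\text{a.s.},$$
and Lemma 5 applies. Although $\Psi_k$ is discontinuous, the proof of Lemma 1 applies to the bounded stationary ergodic pairs $(\Psi_k(w_t),X_t)$ with the identity feature map. □

Keller and Sinn (2009) use the ergodic theorem in a similar way to recover values from ordinal patterns.

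## 5 Conclusions

Universal prediction does not require an injective kernel. For networks near a Gaussian initialization, the critical width is twice the dimension of the window, whatever the depth. This matches the count for a single fixed input, because stationarity prevents a process from concentrating on the network's bad inputs.

Two questions remain open. We have not settled the critical case $\gamma=2$. We also do not know when the triplet updates of ONLK converge within the neighbourhood covered by Theorem 1, or whether they can move a narrow network far enough to make it universal.
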